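# Beyond Well-Specified Models: The Price of Misspecification in Locally Private Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study locally private linear regression when the regression function is only $\varepsilon$-close to linear in $L_1$. For well-specified models, Chen, Li, Rakhlin and Simchi-Levi attain $L_1$ error $\tilde O(d\tau)$, where $\tau=1/(\alpha\sqrt T)$, under every covariate distribution. Their estimator turns misspecification $\varepsilon$ into error $\sqrt d\,\varepsilon$, although central privacy permits $O(\varepsilon)$. We show that local privacy forces this amplification. For well-spread covariates and small $\varepsilon\ge d\tau$, the minimax error is $\Theta\big(\varepsilon+\varepsilon\sqrt d/\log(\varepsilon/\tau)\big)$. Hence every algorithm with a $\mathrm{poly}(d)\,\tau$ rate amplifies misspecification by $\Omega(\sqrt d/\log d)$. Under arbitrary covariates, a factor $\exp(\tilde\Theta(\sqrt d))$ in front of $\tau$ is necessary and sufficient for constant amplification.

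As applications, we show that the costs of local privacy and Huber contamination can fail to add by a factor $d^{1/2-o(1)}$, and that the amplification persists in contextual bandits with two actions.

## 1 Introduction

Linear models are usually fitted to data that they describe only approximately. A useful guarantee should therefore degrade gracefully when a small part of the population deviates from the model. We ask whether this is compatible with the optimal rates for linear regression under local differential privacy (LDP).

These rates are due to Chen and Rakhlin [CR25] and to Chen, Li, Rakhlin and Simchi-Levi [CLRS25]. With $T$ users and privacy level $\alpha$, the information-weighted estimator of [CLRS25] has $L_1$ prediction error $\tilde O(d\tau)$, where $\tau=1/(\alpha\sqrt T)$, for every covariate distribution on the unit ball. If the regression function is within $\varepsilon$ of $\langle\cdot,\theta^\star\rangle$ in $L_1$, their analysis (Lemma 4.1 and Appendix E.2) gives

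$$\mathbb E_\phi|\langle\phi,\hat\theta-\theta^\star\rangle|\lesssim\sqrt d\,\varepsilon+\tilde O(d\tau).\tag{1}$$

The factor $\sqrt d$ enters when the $L_1$ norm is replaced by the Euclidean norm of their information matrix. It may look like an artifact of summarizing the covariates by a matrix, since it disappears under central privacy.

We show that essentially all of it is unavoidable. Over well-spread covariate distributions, the minimax $L_1$ error of LDP algorithms is

$$\mathfrak M\;\asymp\;\varepsilon\Big(1+\frac{\sqrt d}{\log(\varepsilon/\tau)}\Big)\qquad\text{for}\quad d\tau\le\varepsilon\le\tau^{1-1/\log(ed)},\tag{2}$$

up to absolute constants. The lower bound allows arbitrary predictors and unlimited computation. Consequently, the best guarantee of the form $A\varepsilon+G\tau$, for $G\gtrsim d^2$, has

$$A\asymp 1+\frac{\sqrt d}{\log G}.\tag{3}$$

For arbitrary covariate distributions we determine both ends of this trade-off. If $G=\mathrm{poly}(d)$, the factor $\sqrt d$ in (1) can be improved by at most $O(\log d)$. If $A=O(1)$, then

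$$G=e^{\Omega(\sqrt d)}\ \text{ is necessary, and }\ G=e^{O(\sqrt d\log^2d)}\ \text{ is sufficient,}\tag{4}$$

up to factors logarithmic in $1/\tau$. The upper bound in (4) uses self-normalized test functions built from a privately learned dictionary.

**Extension: Misspecification in $L_2$.** The amplification comes from rare, large deviations. If the misspecification is small in $L_2$, a modification of the information weights removes the factor $\sqrt d$ from (1) at no cost (Section 6).

### 1.1 Related work

Li, Berrett and Yu [LBY23] study contamination that occurs before local privatization. They bound the risk below by the larger of the separate costs of privacy and contamination. They find this decoupling in each of their examples and report no problem in which one requirement precludes the other. Corollary 4.8 gives such a problem. An adversary acting after privatization is known to interact with privacy [CSU21, CS23]. For central privacy with corrupted labels, see [LJKOS23].

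The closest lower bounds are moment-matching bounds for statistical queries (SQ) [DKS17]. In particular, [DKKPP22] show that robust mean estimation with error $o(\varepsilon^{1-1/k})$ needs SQ complexity $d^{\Omega(k)}$. Since SQ bounds transfer to LDP with polynomial losses [KLNRS11], they already imply some interaction between privacy and robustness, without determining its size. For Gaussian covariates with contaminated responses, [DGKPX26] prove an SQ barrier at error of order $\varepsilon$. Our construction also hides a direction by matching moments. It tracks the dependence on $d$ and on the number of moments sharply enough to meet an upper bound.

Several of our tools are borrowed. The duality between moment matching and polynomial approximation is familiar from [CL11], and factorizations of query families are studied in [ENU20]. The factor $\sqrt{d/m}$ in Theorem 4.2(b) parallels Barvinok's polynomial approximation of norms [Bar03]. The tests of Section 4.2 were suggested by the quantum mean estimator of Kothari and O'Donnell [KO23], viewed through the polynomial method [BBCMW01]. Our proof uses only complex analysis.

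### 1.2 Application: Misspecified linear contextual bandits

The main application in [CLRS25] is an LDP bandit algorithm with regret $\mathrm{poly}(d)\sqrt T/\alpha$. Without privacy, a $\sqrt d$ amplification of misspecification is known for large action sets [LSW20]. It does not occur with two actions and i.i.d. contexts, where competing with the best linear policy [BLLRS11] gives regret $2\varepsilon T+\tilde O(\sqrt{dT})$. This raises a question:

*Can a locally private algorithm with $\sqrt T$ regret tolerate misspecification equally well?*

**Our contributions.** The answer is negative. With two actions, regret $A\varepsilon T+\mathrm{poly}(d)\sqrt T/\alpha$ requires $A=\Omega(\sqrt d/\log d)$ (Section 5).

## 2 Preliminaries

**Misspecified linear models.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$, with $d\ge2$. A distribution $M$ of $(\phi,y)\in\mathbb B\times[-1,1]$ has a covariate distribution $p$, called its *design*, and a regression function $f_M(\phi)=\mathbb E[y\mid\phi]$.

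**Definition 1.** A pair $(M,\theta^\star)$ with $\theta^\star\in\mathbb B$ is an *$\varepsilon$-misspecified linear model* if $\mathbb E_p|f_M(\phi)-\langle\phi,\theta^\star\rangle|\le\varepsilon$.

The *risk* of an algorithm that outputs a function $\hat f$ from $T$ i.i.d. samples is the expectation of $\mathbb E_p|\hat f(\phi)-\langle\phi,\theta^\star\rangle|$. Measuring against $f_M$ instead changes it by at most $\varepsilon$. Write $\mathsf L(\Delta)=\mathbb E_p|\langle\phi,\Delta\rangle|$.

**Definition 2.** A design is *spread* if $\mathsf L(\Delta)\ge\|\Delta\|/(4\sqrt d)$ for all $\Delta$.

By Khintchine's inequality, every design on the cube $\{\pm d^{-1/2}\}^d$ whose density relative to the uniform distribution is at least $1/2$ is spread.

**Privacy.** A channel $Q$ is $(\alpha,\beta)$-DP if $Q(E|z)\le e^\alpha Q(E|z')+\beta$ for all $z,z',E$. In an $(\alpha,\beta)$-LDP algorithm, each user in turn passes their sample through such a channel, chosen from the earlier messages. Throughout, $\alpha\in(0,1]$, $\beta\le1/(8T)$, and $\tau=1/(\alpha\sqrt T)\le1$. All our algorithms have $\beta=0$ and do not need to know $\varepsilon$.

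We write $\mathfrak M$ for the minimax risk of $(\alpha,\beta)$-LDP algorithms over $\varepsilon$-misspecified linear models with an unknown spread design.

**Miscellaneous notation.** The symbols $c,C$ denote positive absolute constants, and $\lesssim,\asymp$ hide such constants. Logarithms are natural unless marked otherwise. For a sufficiently large $C$, set

$$K=\lceil\log_2(3\log(2/\tau))\rceil,\qquad\lambda=C\tau\sqrt{K\,(d+\log(K/\tau))}=\tilde O(\sqrt d\,\tau).$$

## 3 Motivating Examples

### 3.1 Case study: One corrupted vertex

Let $\phi=w/\sqrt d$ with $w$ uniform on $\{\pm1\}^d$. For $\varepsilon\le2^{-d}$, consider

$$f_M=\frac\varepsilon2\sum_iw_i-\frac\varepsilon2\,2^d\,\mathbf 1\{w=(1,\dots,1)\}.$$

This model is $\varepsilon$-misspecified, and $\mathbb E[y\phi]=0$. The information weights are constant by symmetry, so the population information-weighted estimator is zero. Its error is at least $\varepsilon\sqrt d/4$, and (1) is tight for that estimator.

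Other algorithms can detect this corruption once $\varepsilon\gg\tau$, because $\mathbb E[yw_1w_2]=-\varepsilon/2$. To hide it, move the corrupted mass to points having correlation $t$ with the vertex. Its degree-$j$ Fourier coefficients then scale as $\varepsilon t^j$. A signed mixture over $t$ can cancel degrees $2,\dots,m$, and by Bernstein's inequality this costs only a factor $m$ in degree one. The remaining coefficients fall below the privacy noise when $m\asymp\log(\varepsilon/\tau)$. This is the source of the logarithm in (2).

### 3.2 No amplification under central privacy

For comparison, the minimum-distance method [Yat85] combined with the exponential mechanism [MT07], as in [BKSW19], gives the following standard bound.

**Proposition 3.1.** *There is a centrally $(\alpha,0)$-DP estimator whose risk on every $\varepsilon$-misspecified linear model is at most*

$$2\varepsilon+C\Big(\sqrt{\frac dT}+\frac{d\log(3T)}{\alpha T}\Big).$$

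This estimator correlates the residual with all tests $\operatorname{sign}\langle\phi,v\rangle$. Our local algorithms use substitutes that can be estimated simultaneously from privatized data.

## 4 Misspecified Linear Regression with Local Privacy

### 4.1 Information-weighted regression with polynomial tests

**Step 1: Learning the weights.** For $U\succ0$, define

$$\omega=d+\|U\phi\|,\qquad u=\frac{U\phi}{\omega},\qquad F(U)=\mathbb E[\omega\,uu^\top]+\lambda U.$$

After rescaling, $F$ is the central-model operator of [CLRS25] with $\gamma=d^{-1/2}$. We use it in the local model.

**Lemma 4.1.** *If $\lambda\le1$, an $(\alpha,0)$-LDP procedure using at most $T/2$ covariates returns, with probability at least $1-\tau$, a matrix $U$ with $\frac12I\preceq F(U)\preceq2I$. For any such $U$, we have $\mathbb E\,\omega\le4d$.*

For spread designs we skip this step and take $u=\phi$.

**Step 2: Testing the residual.** For odd $m$, let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and set

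$$q(t)=\frac1{2m}\int_0^t\frac{\mathsf T_m(r)^2}{r^2}\,dr.$$

This odd polynomial is bounded by one on $[-1,1]$ and has slope $m/2$ at zero. The remaining users privatize the tensors $u^{\otimes j}\otimes(y,\phi)$ for $1\le j<2m$. Their average gives an unbiased estimate $\hat\Psi$ of

$$\Psi(v,\theta)=\mathbb E\big[q(\langle u,v\rangle)\,(y-\langle\phi,\theta\rangle)\big].$$

The output is $\hat\theta\in\arg\min_{\theta\in\mathbb B}\max_{v\in\mathbb B}|\hat\Psi(v,\theta)|$.

**Theorem 4.2.** *For every odd $m\ge1$, this algorithm is $(\alpha,0)$-LDP. On $\varepsilon$-misspecified linear models, its risk satisfies the following bounds.*

*(a) For spread designs, with Step 1 omitted, it is at most $C\big(1+\frac{\sqrt d}m\big)\big(\varepsilon+7^m\sqrt d\,\tau\big)$.*

*(b) For arbitrary designs, it is at most $C\big(1+\sqrt{d/m}\big)\big(\varepsilon+7^m\sqrt d\,\tau+\lambda\big)$.*

The proofs are in Appendix C.

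### 4.2 A constant factor under arbitrary designs

Part (b) needs $m\asymp d$ to reach a constant factor, which costs $e^{O(d)}$. To reduce the exponent to $\tilde O(\sqrt d)$, we express each direction as a convex combination $\sum_i\mu_iD_i$ of a fixed *dictionary* $D_1,\dots,D_N\in\mathbb B$, with $N=O(d^2)$. We then use the tests

$$H_\mu(\phi)=\frac2\pi\arctan\frac{\sum_i\mu_i\langle u,D_i\rangle}{1/d+\sum_i\mu_i\langle u,D_i\rangle^2}.\tag{5}$$

After a change of variables, each $H_\mu$ is the bounded imaginary part of a holomorphic function on a polydisc. A Taylor polynomial of degree $\tilde O(\sqrt d)$ therefore approximates it. A suitable dictionary depends on the unknown design, and we learn one in $O(\log\log d)$ further rounds.

**Theorem 4.3.** *There is an $(\alpha,0)$-LDP algorithm whose risk on every $\varepsilon$-misspecified linear model is at most $C\varepsilon+e^{C\sqrt d\log^2d}\,\lambda$.*

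The proof is in Appendix D.

### 4.3 Statistical optimality

All our lower bounds follow from one construction, given in Appendix B.

**Theorem 4.4 (Lower bound).** *Let $m\ge1$ be an integer, let $8m\le R\le\sqrt d$, and suppose that*

$$0<\varepsilon\le\min\Big\{\frac1d,\ \frac1{2R^m},\ \frac\tau{80}\Big(\frac{\sqrt d}R\Big)^m\Big\}.\tag{6}$$

*There is a family of $\varepsilon$-misspecified linear models with spread designs on the cube, on which every $(\alpha,\beta)$-LDP algorithm has worst-case risk at least $\varepsilon R/(128m)$. Moreover:*

*(a) Each model has the form $(1-\varepsilon)M^\circ+\varepsilon M'$, where $M^\circ$ is well-specified with the same parameter and its design has density in $[\frac12,2]$. The bound also holds when error is measured under the design of $M^\circ$.*

*(b) If $\varepsilon\le2^{-d}$, all models in the family can be given the uniform design.*

**Corollary 4.5 (Minimax rate).** *If $d\tau\le\varepsilon\le\tau^{1-1/\log(ed)}$, then*

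$$\mathfrak M\asymp\varepsilon\Big(1+\frac{\sqrt d}{\log(\varepsilon/\tau)}\Big).$$

This range is nonempty once $\alpha^2T\ge d^{2\log(ed)}$. As $T$ grows, it covers the whole transition to $\mathfrak M\asymp\varepsilon$. By Theorem 4.4(b), when $\varepsilon\le2^{-d}$ the same rate holds for a single, known design.

Polynomial sample sizes already show polynomial amplification.

**Corollary 4.6.** *If $k\ge2$ is an integer, $\alpha^2T\le d^k$, and $d^{-k/2}\le\varepsilon\le1/d$, then $\mathfrak M\gtrsim\varepsilon^{1-1/k}/k$.*

### 4.4 The price of robustness

We now restate these results as limits on oracle inequalities. The algorithms below may depend on $T$ and $\varepsilon$.

**Corollary 4.7.** *Fix $d$ and $\alpha$, and consider risk bounds valid for all $T$, all $\varepsilon$, and all spread designs.*

*(a) For $G\ge d$, a bound $A\varepsilon+G\tau$ requires $A\gtrsim1+\sqrt d/\log G$. For $G\ge Cd^2$, this order is attained.*

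*(b) For fixed $\kappa\ge0$ and $\gamma\in(0,\frac12]$, a bound $A\varepsilon+d^\kappa(\alpha^2T)^{-\gamma}$ requires $A\ge c_{\kappa,\gamma}\,d^\gamma/\log d$.*

Part (a) and Theorem 4.3 give (4). Part (b) shows that accepting a slower polynomial rate does not restore a dimension-free factor.

**Corollary 4.8 (Huber contamination).** *Fix an integer $k\ge4$, let $d$ be sufficiently large, and set $\alpha^2T=d^k$ and $\varepsilon=d\tau$. Consider well-specified linear models on the cube whose designs have density in $[\frac12,2]$, with error measured under the uncontaminated design. The minimax risk is $O(\varepsilon)$ under local privacy alone and $O(\varepsilon)$ under $\varepsilon$-contamination alone. Under both, it is $\Omega(\varepsilon\,d^{1/2-1/k}/k)$.*

**What remains open.** For arbitrary designs we determine the two ends of (3) up to logarithms, but not the curve between them. We do not prove a general upper bound matching Corollary 4.6. The algorithms of this section are not claimed to run in polynomial time, except when $m=1$.

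## 5 Application: Regret in Misspecified Contextual Bandits

In each round, the learner chooses a policy $\pi_t$ and an $(\alpha,\beta)$-DP channel. A user draws an i.i.d. context $x_t$, plays $a_t\sim\pi_t(x_t)$, receives $r_t\in[-1,1]$, and sends $(x_t,a_t,r_t)$ through the channel. Expected regret $\mathbf{Reg}$ is measured against the optimal policy. An instance with mean reward $f^\star$ and features $\phi(x,a)\in\mathbb B$ is *$\varepsilon$-misspecified* if, for some $\theta^\star\in\mathbb B$,

$$\mathbb E_x\max_a|f^\star(x,a)-\langle\phi(x,a),\theta^\star\rangle|\le\varepsilon.$$

**Theorem 5.1.** *Let $G\ge d$, $\alpha\sqrt T\ge G^{\log(ed)}$, and $\varepsilon=G\tau$. For every $(\alpha,\beta)$-LDP algorithm, there is an $\varepsilon$-misspecified instance with two actions on which*

$$\mathbf{Reg}\ge\Big(\frac{c\sqrt d}{\log G}-1\Big)\varepsilon T.$$

*Thus a guarantee $\mathbf{Reg}\le A\varepsilon T+G\sqrt T/\alpha$ requires $A\ge c\sqrt d/\log G-2$.*

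## 6 Extension: Misspecification in $L_2$

The additive $d$ in our weight $\omega$ keeps the linear tests small in $L_2$. This removes the amplification under a stronger assumption on the model.

**Proposition 6.1.** *Suppose that $\mathbb E_p(f_M(\phi)-\langle\phi,\theta^\star\rangle)^2\le\varepsilon_2^2$. For every design, the algorithm of Section 4.1 with $m=1$ has risk at most $C\varepsilon_2+\tilde O(d\tau)$.*

## A Technical tools

On $\{\pm1\}^d$, norms and $\mathbb E_w$ refer to the uniform measure. Write $\chi_S(w)=\prod_{i\in S}w_i$, $\hat h(S)=\mathbb E_w[h\chi_S]$, and $\|h\|_*=\max_S|\hat h(S)|$. We use three classical inequalities.

- **Bernstein.** A real polynomial $P$ of degree at most $m$ satisfies $|P'(0)|\le\frac ms\max_{[-s,s]}|P|$.
- **Khintchine.** $\mathbb E_w|\langle w,\Delta\rangle|\ge\|\Delta\|/2$.
- **Hypercontractivity** [OD14, Theorem 9.22]. If $h$ has degree at most $m$, then $\|h\|_2\le e^m\|h\|_1$.

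Our privacy channel is a Gaussian variant of that in [DJW13].

**Lemma A.1.** *There is an unbiased $(\alpha,0)$-DP channel on the unit ball of $\mathbb R^N$ with the following property. Apply it to $n$ i.i.d. inputs, and let $\Xi$ be the average output minus the population mean. Then $\langle\Xi,h\rangle$ is sub-Gaussian with parameter $C\|h\|/(\alpha\sqrt n)$ for every $h$.*

**Proof.** Given $z$, draw $\xi$ with density $1+\frac\alpha3\|z\|\operatorname{sign}\langle\xi,z\rangle$ relative to $\mathsf N(0,I)$, and output $\frac3\alpha\sqrt{\pi/2}\,\xi$. The output has mean $z$. Density ratios are at most $\frac{1+\alpha/3}{1-\alpha/3}\le e^\alpha$. Since the density is at most $4/3$, each output is $C/\alpha$-sub-Gaussian in every unit direction. Center and average. ∎

Standard net arguments [Ver18, Chapter 4] give $\|\Xi\|\le C\sqrt{(N+\log(1/\delta))/(\alpha^2n)}$ with probability $1-\delta$. For $d\times d$ inputs, the symmetric part of $\Xi$ satisfies the same bound in operator norm with $d$ in place of $N$.

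**Lemma A.2.** *Let $Q$ be $(\alpha,\beta)$-DP, and fix an input $z_0$. Each $Q(\cdot|z)$ is within total variation $\beta$ of a distribution whose density relative to $Q(\cdot|z_0)$ lies in $[e^{-\alpha},e^\alpha]$.*

**Proof.** Let $f,f_0$ be the two densities relative to a common measure, and let $\delta=\int(f-f_0)_+$. Put

$$D^+=\min\{(f-f_0)_+,(e^\alpha-1)f_0\},\qquad D^-=\min\{(f_0-f)_+,(1-e^{-\alpha})f_0\}.$$

By privacy, both integrals are at least $\delta-\beta$. Scale down the function with the larger integral until the integrals agree. Then $f_0+D^+-D^-$ has the required properties. ∎

## B Proofs of the Lower Bounds

### B.1 The hard family

Assume the hypotheses of Theorem 4.4, and let $s=R/(8\sqrt d)$. Then $s\le1/8$, $s^2d\ge m^2$, and $d\ge64m^2$. The first lemma constructs the corruption.

**Lemma B.1.** *There are permutation-invariant functions $a,b$ on $\{\pm1\}^d$ such that $|a|\le b$, $\mathbb E_wb=1$, $|\hat a(S)|,|\hat b(S)|\le s^{|S|}$ for all $S$, and*

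$$\hat a(S)=\frac sm\,\mathbf 1\{|S|=1\}\qquad\text{for }|S|\le m.$$

**Proof.** By Bernstein's inequality, $P\mapsto\frac smP'(0)$ has norm at most one on polynomials of degree at most $m$ in $C[-s,s]$. By Hahn–Banach, it is represented by a signed measure $\nu$ of total variation norm at most one. Add an atom at zero to $|\nu|$ to obtain a probability measure $\bar\nu$.

The function $\pi_t(w)=\prod_i(1+tw_i)$ is a probability density with $\hat\pi_t(S)=t^{|S|}$. Take $a=\int\pi_t\,d\nu(t)$ and $b=\int\pi_t\,d\bar\nu(t)$. ∎

The second lemma hides the corruption's effect on the design.

**Lemma B.2.** *There is a function $g$ with $\|g\|_\infty\le R^m$ such that $\hat g(S)=\hat b(S)$ for $|S|\le m$, and $|\hat g(S)|\le(8s)^m$ for $|S|>m$.*

**Proof.** Let $B=\sum_{|S|\le m}2^{|S|}\hat b(S)\chi_S$. Then

$$\|B\|_2^2\le\sum_{j=0}^m\binom dj(2s)^{2j}\le2\binom dm(2s)^{2m},$$

because consecutive terms have ratio $4s^2(d-j+1)/j\ge2s^2d/m\ge2$.

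For $h$ of degree at most $m$, hypercontractivity gives $|\mathbb E_w[hB]|\le e^m\|B\|_2\|h\|_1$. Hahn–Banach therefore gives a function $g_0$ with the same Fourier coefficients as $B$ up to degree $m$, and

$$\|g_0\|_\infty\le\sqrt2\,(2es)^m\binom dm^{1/2}\le(8s)^m\binom dm^{1/2}\le R^m.$$

By averaging, we may take $g_0$ to be permutation-invariant. Define $\hat g(S)=2^{-|S|}\hat g_0(S)$. This is convolution with the density $\pi_{1/2}$, so $\|g\|_\infty\le\|g_0\|_\infty$.

For $|S|=j>m$, invariance and Parseval's identity give $|\hat g(S)|\le\big(4^j\binom dj\big)^{-1/2}\|g_0\|_\infty$. It remains to check that $4^j\binom dj\ge\binom dm$. This follows from unimodality if $j\le d-m$, and from $4^j\ge2^d$ otherwise. ∎

Now define

$$\ell(w)=\frac{\varepsilon s}{2m}\sum_iw_i,\qquad p=1+\varepsilon(b-g),\qquad r=p\,\ell-\frac\varepsilon2a.$$

By (6), $|\varepsilon g|\le\frac12$ and $\sum_S|\hat\ell(S)|=\frac{\varepsilon sd}{2m}\le\frac12$. Hence $p\ge\frac12+\varepsilon b$, $\mathbb E_wp=1$, and $|r|\le\frac12p+\frac\varepsilon2b\le p$.

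For $v\in\{\pm1\}^d$, write $h_v(w)=h(v_1w_1,\dots,v_dw_d)$. Let $M_0$ be uniform on $(w,y)\in\{\pm1\}^{d+1}$, and let $M_v$ have density $p_v(w)+y\,r_v(w)$ relative to $M_0$. Set

$$\phi=\frac w{\sqrt d},\qquad\theta_v=\frac{\varepsilon s\sqrt d}{2m}\,v.$$

Then $\|\theta_v\|\le\frac12$ and $\langle\phi,\theta_v\rangle=\ell_v$. The design $p_v$ is spread. The regression function is $f_v=r_v/p_v$, so

$$\mathbb E_{p_v}|f_v-\ell_v|=\tfrac\varepsilon2\mathbb E_w|a|\le\tfrac\varepsilon2,\qquad\mathbb E_w|\ell_v|\ge\frac{\varepsilon R}{32m},\tag{7}$$

where the second inequality is Khintchine's.

Finally, put $\Lambda=2\varepsilon(8s)^m$, which is at most $\tau/40$ by (6). The two lemmas give $\|p-1\|_*\le\Lambda$. In the decomposition $r=(p-1)\ell+(\ell-\frac\varepsilon2a)$, the first term has $\|\cdot\|_*\le\Lambda/2$. The second has no coefficients of degree at most $m$, and its other coefficients are at most $\frac\varepsilon2s^{m+1}$. Therefore

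$$\|p-1\|_*\le\Lambda,\qquad\|r\|_*\le\Lambda.\tag{8}$$

### B.2 Indistinguishability

**Lemma B.3.** *Let $P_v$ be the law of the transcript of an $(\alpha,\beta)$-LDP algorithm under $M_v$. For uniform $v$, we have $\mathbb E_vD_{\rm TV}(P_v,P_{-v})\le\frac12$.*

**Proof.** For any function $h(w,y)=h^0(w)+yh^1(w)$,

$$\mathbb E_{M_v}h-\mathbb E_{M_0}h=\sum_S\Big(\widehat{h^0}(S)\,\widehat{(p-1)}(S)+\widehat{h^1}(S)\,\hat r(S)\Big)\chi_S(v).$$

By Parseval's identity and (8),

$$\mathbb E_v(\mathbb E_{M_v}h-\mathbb E_{M_0}h)^2\le2\Lambda^2\,\mathbb E_{M_0}h^2.\tag{9}$$

Modify every channel using Lemma A.2, and call the new transcript laws $P'_v$ and $P'_0$. Coupling gives $D_{\rm TV}(P_v,P'_v)\le\beta T$. Given inputs $z_1,\dots,z_T$, the new transcript $o$ has density $\prod_t\rho_t(o,z_t)$ relative to its law on the constant input $z_0$, where $\rho_t\in[e^{-\alpha},e^\alpha]$.

Let $\rho_{t,v}(o)=\mathbb E_{z\sim M_v}\rho_t(o,z)$, and define $\rho_{t,0}$ likewise. Then $P'_v$ has density $\prod_t\rho_{t,v}$. Also $\mathbb E_{P'_0}[\rho_{t,v}/\rho_{t,0}]=1$, since this is the total mass of the law in which only user $t$ samples from $M_v$. Using $\log x\le x-1$,

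$$D_{\rm KL}(P'_0\|P'_v)\le\sum_t\mathbb E_{P'_0}\Big[\frac{\rho_{t,0}}{\rho_{t,v}}+\frac{\rho_{t,v}}{\rho_{t,0}}-2\Big]\le e^2\sum_t\mathbb E_{P'_0}(\rho_{t,v}-\rho_{t,0})^2.$$

The law $P'_0$ does not depend on $v$. We can thus apply (9), for each $o$, to $h=\rho_t(o,\cdot)-1$, which satisfies $|h|\le(e-1)\alpha$. This gives $\mathbb E_vD_{\rm KL}(P'_0\|P'_v)\le44\Lambda^2/\tau^2$. By the Pinsker and Jensen inequalities, $\mathbb E_vD_{\rm TV}(P'_0,P'_v)\le5\Lambda/\tau$. Hence

$$\mathbb E_vD_{\rm TV}(P_v,P_{-v})\le2\beta T+10\Lambda/\tau\le\tfrac12.\qquad∎$$

Suppose that nonnegative losses satisfy $\mathcal L_v+\mathcal L_{-v}\ge L_0$ for every output. Integrating against $\min(dP_v,dP_{-v})$ and averaging over $v$ gives

$$\max_v\mathbb E_{P_v}\mathcal L_v\ge L_0/4.\tag{10}$$

### B.3 Proof of Theorem 4.4

Take $\mathcal L_v=\mathbb E_{p_v}|\hat f-\ell_v|$. Since $p_v\ge\frac12$ and $\ell_{-v}=-\ell_v$, we have $\mathcal L_v+\mathcal L_{-v}\ge\mathbb E_w|\ell_v|$. The bound follows from (7) and (10).

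For (a), write

$$p+yr=(1-\varepsilon g)(1+y\ell)+\varepsilon\big(b(1+y\ell)-ya/2\big).$$

Both terms are nonnegative, with masses $1-\varepsilon$ and $\varepsilon$. After normalization, the first is well-specified and has design density $(1-\varepsilon g)/(1-\varepsilon)\in[\frac12,2]$. The loss comparison above used only a density lower bound of $\frac12$, so it applies to this design too.

For (b), take $g=b$ in place of Lemma B.2. Then $p=1$ and $|\varepsilon g|\le2^{-d}(9/8)^d\le\frac12$, and the argument is unchanged. ∎

### B.4 Proofs of the corollaries

We first note that

$$\mathfrak M\ge\varepsilon\qquad\text{whenever }\varepsilon\le d^{-1/2}.\tag{11}$$

Indeed, $M_0$ is $\varepsilon$-misspecified for both parameters $\pm\varepsilon\sqrt d\,e_1$, whose predictions are $2\varepsilon$ apart.

**Proof of Corollary 4.5.** Let $G=\varepsilon/\tau$. The hypothesis says that $G\ge d$ and $\varepsilon\le d^{-\log G}$. In particular, $\varepsilon\le d^{-1/2}$.

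For the upper bound, use Theorem 4.2(a) with the largest odd $m$ such that $7^{m-1}\le\sqrt G$. Then $m\gtrsim\log G$ and $7^m\sqrt d\,\tau\le7\varepsilon$.

For the lower bound, (11) suffices if $\sqrt d\le50\log G$. Otherwise $G\ge d>e^6$. Take $m=\lceil\log(80G)\rceil\le2\log G$ and $R=\sqrt d/e\ge8m$. Then $\varepsilon\le1/d$, $\varepsilon\le d^{-m/2}\le1/(2R^m)$, and $\varepsilon\le\tau e^m/80$. Theorem 4.4 gives $\mathfrak M\ge\varepsilon\sqrt d/(256e\log G)$. ∎

**Proof of Corollary 4.6.** Take $m=k$ and $R=(80\varepsilon)^{-1/k}\le\sqrt d$. Condition (6) holds because $\tau\ge d^{-k/2}$. Apply Theorem 4.4 if $R\ge8k$, and (11) otherwise. ∎

**Proof of Corollary 4.7.** In both parts, letting $T\to\infty$ in (11) gives $A\ge1$.

For (a), take $T$ large and $\varepsilon=G\tau$. Corollary 4.5 gives $A+1\gtrsim1+\sqrt d/\log G$. Conversely, use Theorem 4.2(a), with constant $C_0$, and the largest odd $m$ such that $2C_07^md\le G$. If $G\ge(14C_0d)^2$, then $m\gtrsim\log G$.

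For (b), take $k=\lceil\log d+(\kappa+1)/\gamma\rceil$, $T=\lfloor d^k/\alpha^2\rfloor$, and $\varepsilon=d^{\kappa-\gamma k}$. The assumed bound is at most $(A+2)\varepsilon$. Corollary 4.6 gives $A+2\gtrsim d^{\gamma-\kappa/k}/k\ge e^{-\kappa}d^\gamma/k$. ∎

**Proof of Corollary 4.8.** Without contamination, Theorem 4.2(a) with $m=1$ gives risk $O(d\tau)$. An $\varepsilon$-contaminated linear model is $2\varepsilon$-misspecified, and its design dominates $1-\varepsilon$ times the clean design. Proposition 3.1 thus gives risk $O(\varepsilon)$ without local privacy. Under both constraints, apply Theorem 4.4(a) with $m=k$ and $R=(80\varepsilon)^{-1/k}\asymp d^{1/2-1/k}$, which exceeds $8k$ for large $d$. ∎

### B.5 Proof of Theorem 5.1

For $c\le1/50$, the claim is vacuous unless $\sqrt d>50\log G$. In that case, take $m,R$ as in the proof of Corollary 4.5.

Draw $(w,y)\sim M_v$. Let the context be $w$, the actions be $a\in\{\pm1\}$, the features be $aw/\sqrt d$, and the reward be $ay$. By (7), this instance is $\varepsilon$-misspecified. Sampling an action and then applying the learner's channel is an $(\alpha,\beta)$-DP channel on $(w,y)$, so Lemma B.3 applies.

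A policy with mean action $\bar\pi(w)\in[-1,1]$ has per-round regret

$$\mathbb E_{p_v}\big[|f_v|-\bar\pi f_v\big]\ge\tfrac12\mathbb E_w\big[|\ell_v|-\bar\pi\ell_v\big]-\varepsilon.$$

Its regrets under $v$ and $-v$ therefore sum to at least $\varepsilon R/(32m)-2\varepsilon$. Sum over rounds and apply (10). ∎

## C Proofs from Sections 3.2, 4.1 and 6

Write $\Delta=\hat\theta-\theta^\star$. Since $\mathsf L(\Delta)\le2$, we may assume $\lambda\le1$ whenever Step 1 is used. Its failure contributes at most $2\tau$ to the risk.

### C.1 Proof of Lemma 4.1

We use the privatized iteration of [CLRS25] and the contraction argument for Lewis weights [CP15]. For $V=U^{-2}$, let

$$\Gamma(V)=U^{-1}F(U)U^{-1}=\mathbb E\frac{\phi\phi^\top}{d+\|V^{-1/2}\phi\|}+\lambda V^{1/2}.$$

Let $\delta(V,V')$ be the least $x$ such that $e^{-x}V\preceq V'\preceq e^xV$. This is a metric. If $V\preceq tV'$ with $t\ge1$, operator monotonicity of the square root gives $\Gamma(V)\preceq\sqrt t\,\Gamma(V')$. Hence $\Gamma$ contracts $\delta$ by $\frac12$.

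Start from $V_0=I$ and use $K$ batches of $\lfloor T/(2K)\rfloor$ users. In batch $k$, take $U=V_k^{-1/2}$ and privatize $U^{1/2}\phi\phi^\top U^{1/2}/\omega$. Its Frobenius norm is $\phi^\top U\phi/\omega\le1$. Let $H$ be its mean and $\hat H$ the symmetrized estimate. Set

$$V_{k+1}=U^{-1/2}(\hat H+\lambda I)U^{-1/2},$$

aborting if this is not positive definite.

By Lemma A.1, with probability at least $1-\tau$ we have $\|\hat H-H\|_{\rm op}\le\lambda/10$ in every batch. Since $\Gamma(V_k)=U^{-1/2}(H+\lambda I)U^{-1/2}$, this implies $\delta(V_{k+1},\Gamma(V_k))\le0.11$. Thus $x_k=\delta(V_k,\Gamma(V_k))$ satisfies

$$x_{k+1}\le0.11+\tfrac12(x_k+0.11),\qquad x_0\le\log(2/\tau).$$

It follows that $x_K\le0.33+\frac13<\log2$, which proves the first claim. For the second, $\omega\le2d+\|U\phi\|^2/\omega$, and the last term has mean at most $\operatorname{tr}F(U)\le2d$. ∎

### C.2 Proof of Theorem 4.2

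**The polynomial.** Write $q(t)=\sum_{j=1}^{2m-1}c_jt^j$. We claim that, on $[-1,1]$,

$$|q(t)|\le1,\qquad tq(t)\ge\tfrac15\min\{mt^2,|t|\},\qquad\sum_jj|c_j|\le6^m.\tag{12}$$

For odd $m$, $|\mathsf T_m(\sin\vartheta)|=|\sin m\vartheta|$. The integrand defining $q$ is therefore at most $\min\{m^2,r^{-2}\}$, and at least $4m^2/\pi^2$ when $|r|\le1/m$. Integration gives the first two claims. The absolute coefficients of $\mathsf T_m$ sum to at most $(1+\sqrt2)^m$, which gives the third.

**The estimate.** Each user applies Lemma A.1 to

$$z=\frac1{2\sqrt m}\big(u^{\otimes j}\otimes(y,\phi)\big)_{j=1}^{2m-1},$$

which has norm at most one. Define $\hat\Psi(v,\theta)$ as the inner product of the average message with

$$h_{v,\theta}=2\sqrt m\,\big(c_jv^{\otimes j}\otimes(1,-\theta)\big)_j.$$

By (12), this vector is $C7^m$-Lipschitz on $\mathbb B\times\mathbb B$, and it vanishes at $v=0$. Dudley's inequality [Ver18, Theorem 8.1.3] shows that $\xi=\sup|\hat\Psi-\Psi|$ has $\mathbb E\xi\le C7^m\sqrt d\,\tau$.

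Let $\eta=\sup_v|\Psi(v,\theta^\star)|$, so $\eta\le\varepsilon$. Minimality of $\hat\theta$ gives $\sup_v|\Psi(v,\hat\theta)|\le\eta+2\xi$. With $\zeta=10(\eta+\xi)$, we obtain

$$\mathbb E\big[q(\langle u,v\rangle)\langle\phi,\Delta\rangle\big]\le\zeta/5\qquad\text{for all }v\in\mathbb B.\tag{13}$$

Assume $\Delta\ne0$.

**Part (a).** Let $v=\Delta/\|\Delta\|$, $t=\langle\phi,v\rangle$, and $S=\mathbb E\min\{mt^2,|t|\}$. By (12) and (13), $\|\Delta\|S\le\zeta$. Splitting at $|t|=1/m$ gives $\mathbb E|t|\le S+\sqrt{S/m}$. So either $\mathbb E|t|\le2S$, or $(\mathbb E|t|)^2\le4S/m$. In the second case, spreadness gives $\mathbb E|t|\le16\sqrt d\,S/m$. Hence $\mathsf L(\Delta)\le(2+16\sqrt d/m)\zeta$.

**Part (b).** Let $W=\|U^{-1}\Delta\|$, $v=U^{-1}\Delta/W$, and $t=\langle u,v\rangle$, so that $\langle\phi,\Delta\rangle=W\omega t$. For $S=\mathbb E[\omega\min\{mt^2,|t|\}]$, we again have $WS\le\zeta$. Since $|t|\le1$,

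$$\tfrac12W\le W\,v^\top F(U)v=W\,\mathbb E[\omega t^2]+\lambda\langle v,\Delta\rangle\le\zeta+2\lambda.$$

Splitting at $|t|=1/m$ and using $\mathbb E\omega\le4d$,

$$\mathsf L(\Delta)\le W\big(S+\sqrt{4dS/m}\big)\le\zeta+\sqrt{4dW\zeta/m}\lesssim\big(1+\sqrt{d/m}\big)(\eta+\xi+\lambda).\tag{14}$$

Taking expectations proves both parts. ∎

### C.3 Proof of Proposition 6.1

For $m=1$ we have $q(t)=t/2$. Since $\omega\ge d$, every $v\in\mathbb B$ satisfies $\mathbb E\langle u,v\rangle^2\le v^\top F(U)v/d\le2/d$. Cauchy–Schwarz gives $\eta\le\varepsilon_2/\sqrt d$. Substitute this into (14). ∎

### C.4 Proof of Proposition 3.1

Let $\Psi(v,\theta)=\mathbb E[\operatorname{sign}\langle\phi,v\rangle\,(y-\langle\phi,\theta\rangle)]$, with empirical version $\hat\Psi$. This bounded class has uniform $L_2$ entropy $O(d\log(C/\delta))$ at scale $\delta$. Thus $\xi=\sup|\hat\Psi-\Psi|$ has mean $O(\sqrt{d/T})$.

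The score $J(\theta)=\sup_v|\hat\Psi(v,\theta)|$ is 1-Lipschitz and has sensitivity $4/T$. The exponential mechanism on a $1/T$-net of $\mathbb B$ gives $\mathbb E[J(\hat\theta)-J(\theta^\star)]\le Cd\log(3T)/(\alpha T)$. Finally, $J(\theta^\star)\le\varepsilon+\xi$, and

$$\mathsf L(\Delta)=\Psi(\Delta,\theta^\star)-\Psi(\Delta,\hat\theta)\le\varepsilon+J(\hat\theta)+\xi.\qquad∎$$

## D Proof of Theorem 4.3

Let $\bar\lambda=e^{C\sqrt d\log^2d}\lambda$, with $C$ sufficiently large. We may assume $\bar\lambda\le1$. Run Step 1 and condition on its success. For $\Delta\in\mathbb R^d$, define

$$\bar{\mathsf L}(\Delta)=\mathsf L(\Delta)+\bar\lambda\|\Delta\|.$$

The identity $F(U)U^{-1}\Delta=\mathbb E[u\langle\phi,\Delta\rangle]+\lambda\Delta$ and Cauchy–Schwarz give, respectively,

$$\|U^{-1}\Delta\|\le2\big\|\mathbb E[u\langle\phi,\Delta\rangle]\big\|+2\lambda\|\Delta\|,\qquad\mathsf L(\Delta)\le\sqrt{8d}\,\|U^{-1}\Delta\|.\tag{15}$$

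A *dictionary* is a list $D$ of $N=2(48d)^2+2d$ points of $\mathbb B$, closed under negation.

### D.1 A good dictionary exists

The proof uses the sampling method of [Sch87].

**Lemma D.1.** *There is a dictionary $D$ such that $U^{-1}\Delta\in6\,\bar{\mathsf L}(\Delta)\operatorname{conv}(D)$ for every $\Delta$.*

**Proof.** Let $\bar\omega=\mathbb E\omega\le4d$ and $n=(48d)^2$. Draw $u_1,\dots,u_n$ independently from the law of $u$ under the reweighted design $\omega p/\bar\omega$. Put $\tilde F=\frac{\bar\omega}n\sum_iu_iu_i^\top+\lambda U$. Then $\mathbb E\|\tilde F-F(U)\|_{\rm F}\le\bar\omega/\sqrt n$. By symmetrization and contraction,

$$\mathbb E\sup_{v\in\mathbb B}\Big(\frac{\bar\omega}n\sum_i|\langle u_i,v\rangle|-\mathbb E\big[\omega|\langle u,v\rangle|\big]\Big)\le\frac{2\bar\omega}{\sqrt n}.$$

Both random quantities are nonnegative, and their means sum to at most $\frac14$. Fix a draw for which both are at most $\frac14$. Then $\tilde F\succeq\frac14I$, so the vectors $\pm\frac14\tilde F^{-1}u_i$ and $\pm\frac14\tilde F^{-1}e_j$ form a dictionary.

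For $v=U^{-1}\Delta$, we have

$$v=\sum_i\frac{\bar\omega}n\langle u_i,v\rangle\,\tilde F^{-1}u_i+\sum_j\lambda\Delta_j\,\tilde F^{-1}e_j.$$

The total absolute weight on dictionary elements is at most $4\big(\mathsf L(\Delta)+\frac14\|v\|+\lambda\sqrt d\,\|\Delta\|\big)$. By (15) and $\bar\lambda\ge\sqrt d\,\lambda$, this is at most $6\bar{\mathsf L}(\Delta)$. ∎

### D.2 The tests need few features

**Lemma D.2.** *For every dictionary $D$, there is a map $\Phi_D:\mathbb B\to[-1,1]^P$, with $P\le e^{O(\sqrt d\log^2d)}$, having the following property. For every probability vector $\mu$, the test $H_\mu$ in (5) is uniformly within $1/(6\sqrt d)$ of a function $h_\mu=\langle c_\mu,\Phi_D\rangle$ with $c_\mu\in[-2,2]^P$.*

**Proof.** On the open unit polydisc in $\mathbb C^N$, define

$$f_\mu(\zeta)=\frac2\pi\log\sum_j\mu_j\frac{1+\zeta_j}{1-\zeta_j}.$$

The sum has positive real part. Hence $f_\mu$ is holomorphic, $f_\mu(0)=0$, and $|\operatorname{Im}f_\mu|\le1$.

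Taking Fourier coefficients of $\operatorname{Im}f_\mu$ on tori of radius tending to one shows that every Taylor coefficient has modulus at most $2$. Taking Fourier coefficients of $\vartheta\mapsto\operatorname{Im}f_\mu(e^{\mathrm i\vartheta}\zeta)$ shows that each homogeneous part is bounded by $2$ on the polydisc. By homogeneity, the part of degree $k$ is bounded by $2\|\zeta\|_\infty^k$.

Given $\phi$, put

$$z_j=\sqrt d\,\langle u,D_j\rangle,\qquad g_j=\frac{1+z_j^2}{\sqrt d}+\mathrm iz_j,\qquad\zeta_j=\frac{g_j-1}{g_j+1}.$$

Then $\operatorname{Im}f_\mu(\zeta)=\frac2\pi\arg\sum_j\mu_jg_j=H_\mu(\phi)$. Since $|z_j|\le\sqrt d$, we have $|1+g_j|^2\le(2+|z_j|)^2+z_j^2\le8(1+z_j^2)$. Therefore

$$1-|\zeta_j|^2=\frac{4\operatorname{Re}g_j}{|1+g_j|^2}\ge\frac1{2\sqrt d},\qquad\text{so}\qquad|\zeta_j|\le1-\frac1{4\sqrt d}.$$

Truncate the Taylor series at degree $J=\lceil4\sqrt d\log(48d)\rceil$. The error is at most $8\sqrt d\,e^{-J/(4\sqrt d)}\le1/(6\sqrt d)$. Let $\Phi_D$ list the real and imaginary parts of the monomials in $\zeta$ of degree at most $J$. Then $P\le2(N+1)^J$. ∎

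### D.3 Learning the dictionary

Let $K'=\lceil\log_2\log(7\sqrt d)\rceil$, and divide the remaining users equally among rounds $0,\dots,K'$. Each round has a feature map $\Phi$ and a family of tests linear in $\Phi$.

- Round $0$ uses $\Phi=u$ and the tests $\langle u,v\rangle$, for $v\in\mathbb B$.
- Each later round uses $\Phi_D$ and the tests $h_\mu$, for a dictionary chosen below.

All tests are bounded by $2$. Users privatize $\Phi\otimes(y,\phi)/\sqrt{2P}$ through Lemma A.1. For each test $h$, this gives an estimate $\hat{\mathbb E}[h\cdot(y,\phi)]$ with Euclidean error at most $3P\|\Xi\|$. By the choice of $\bar\lambda$, with probability at least $1-\tau$ all these errors, in all rounds, are at most $\bar\lambda$. We work on this event.

Let $\mathcal H_k$ contain the tests from rounds $0,\dots,k$. The norm

$$\mathsf N_k(\Delta)=\sup_{h\in\mathcal H_k}\big|\hat{\mathbb E}[h\langle\phi,\Delta\rangle]\big|+2\bar\lambda\|\Delta\|$$

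is determined by the messages, is nondecreasing in $k$, and satisfies

$$\mathsf N_k(\Delta)\ge\big|\mathbb E[h\langle\phi,\Delta\rangle]\big|+\bar\lambda\|\Delta\|\qquad\text{for all }h\in\mathcal H_k.\tag{16}$$

Set $A_0=7\sqrt d$ and $A_{k+1}=17\sqrt{A_k}$. For round $k+1$, choose any dictionary such that

$$U^{-1}\Delta\in6A_k\,\mathsf N_k(\Delta)\operatorname{conv}(D)\qquad\text{for all }\Delta,\tag{17}$$

and output zero if none exists. This condition involves only released information, so the algorithm is $(\alpha,0)$-LDP.

**Lemma D.3.** *On the event above, every required dictionary exists, and $\bar{\mathsf L}\le A_k\mathsf N_k$ for all $k\le K'$.*

**Proof.** By (15) and (16), $\mathsf L\le6\sqrt d\,\mathsf N_0$. This gives the case $k=0$.

Suppose that the claim holds for $k$. The dictionary of Lemma D.1 then satisfies (17), so the algorithm finds some dictionary $D$ satisfying (17). Fix $\Delta\ne0$, put $W=6A_k\mathsf N_k(\Delta)$, and write $U^{-1}\Delta=W\sum_i\mu_iD_i$ for a probability vector $\mu$. Let

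$$t=\sum_i\mu_i\langle u,D_i\rangle,\qquad\sigma=\frac1d+\sum_i\mu_i\langle u,D_i\rangle^2.$$

Then $\langle\phi,\Delta\rangle=W\omega t$, and Lemma 4.1 gives $\mathbb E[\omega\sigma]\le4+2=6$. Since $\frac2\pi\arctan x\ge\frac12\min\{x,1\}$ for $x\ge0$,

$$S:=\mathbb E[H_\mu\langle\phi,\Delta\rangle]\ge\frac W2\,\mathbb E\big[\omega\min\{|t|,t^2/\sigma\}\big].$$

Splitting at $|t|=\sigma$ and applying Cauchy–Schwarz gives $\mathsf L(\Delta)\le2S+\sqrt{12SW}$. On the other hand, Lemma D.2 and (16) give

$$S\le\mathsf N_{k+1}(\Delta)+\frac{\mathsf L(\Delta)}{6\sqrt d}\le2\mathsf N_{k+1}(\Delta).$$

Combining these bounds, $\bar{\mathsf L}(\Delta)\le(5+12\sqrt{A_k})\,\mathsf N_{k+1}(\Delta)\le A_{k+1}\mathsf N_{k+1}(\Delta)$. ∎

### D.4 The estimator

By induction, $A_k\le289A_0^{2^{-k}}$, so $A_{K'}\le289e$. Output

$$\hat\theta\in\arg\min_{\theta\in\mathbb B}\ \sup_{h\in\mathcal H_{K'}}\big|\hat{\mathbb E}[h\,(y-\langle\phi,\theta\rangle)]\big|.$$

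The objective at $\theta^\star$, and hence at $\hat\theta$, is at most $2\varepsilon+2\bar\lambda$. Thus $\mathsf N_{K'}(\hat\theta-\theta^\star)\le4\varepsilon+8\bar\lambda$. Lemma D.3 now gives

$$\mathsf L(\hat\theta-\theta^\star)\le289e\,(4\varepsilon+8\bar\lambda).$$

The two failure events add at most $4\tau$ to the risk. This proves Theorem 4.3. ∎
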